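\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\gril}{\textsc{Gril}}
\newcommand{\zzgril}{\textsc{Zz-Gril}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\z}{\mathbb{Z}}
\newcommand{\zz}{\mathbb{ZZ}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\last}{\mathrm{last}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Quasi Zigzag Ranks: One Matrix for All Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

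\begin{abstract}
Dey and Samaga showed that the generalized rank of a quasi zigzag persistence module over an interval equals that of a zigzag along its boundary. For an input of size $N$ with $T$ time steps, this yields $s$ values of their landscape \zzgril{} in $O(sN^\omega\log T)$ time. In this paper, we show that the ranks over all intervals can be read from submatrices of a single matrix of order $O(N)$. We use this to share work between intervals. The dependence on $s$ drops to $s^{1-\omega/3}$, the ranks over all translates of a worm take $O(N^\omega)$ time together, and the entire invariant takes $O(N^3)$ time, which is the worst-case size of its table of values. The algorithms are deterministic and work over any field.
\end{abstract}

\section{Introduction}

A point cloud or a weighted graph that changes over time gives simplicial complexes indexed by time and scale. They grow with the scale, whereas in time they form a zigzag~\cite{CdS}. Dey and Samaga~\cite{DS} call such a family a \emph{quasi zigzag bi-filtration}. Their invariant \zzgril{}, modeled on \gril{}~\cite{GRIL}, records how far a region called a \emph{worm} can be expanded around a center before its generalized rank~\cite{KM} falls below a given $k$.

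The computation rests on their Theorem~4.6, by which the generalized rank over an interval is the number of full bars of a zigzag along its boundary. Each interval has its own zigzag, so the algorithm starts afresh for every center and every width. On a grid with $T$ times and $L\le T$ scales there are on the order of $TL^2$ worms.

In this paper, we strengthen that theorem to a statement about all intervals at once. Theorem~\ref{thm:one} gives one matrix, of order linear in the size $N$ of the bi-filtration, such that the rank over any interval is a signed sum of the ranks of three submatrices. The boundary of the interval, however many corners it has, only selects rows and columns. Nearby intervals select nearly the same ones, so most of the elimination can be shared. We obtain the following bounds (Theorem~\ref{thm:zzgril}). Here $2<\omega<3$ is any exponent for which matrices of order $n$ can be multiplied in $O(n^\omega)$ time.

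\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Task} & \textbf{By boundary zigzags~\cite{DS}} & \textbf{This paper}\\
\midrule
$s\le N^2$ values of \zzgril{} & $O(sN^\omega\log T)$ & $O((s\log L)^{1-\omega/3}N^\omega)$\\
All worms of one width & $O(TLN^\omega)$ & $O(N^\omega)$\\
All centers at one scale, all $k$ & $O(TLN^\omega)$ & $O(N^\omega)$\\
All centers, all $k$ & $O(TL^2N^\omega)$ & $O(L^{3-\omega}N^\omega)\subseteq O(N^3)$\\
\bottomrule
\end{tabular}
\end{center}

For $\omega=2.38$ the exponent of $s$ is below $0.21$. When $T$ and $L$ are of order $N$, the last bound improves $O(N^{\omega+3})$ to $O(N^3)$, which is constant time per worm. A faster zigzag algorithm could not achieve this, since just writing down the boundary zigzags takes longer. The results also hold for ordinary bi-filtrations. For the landscapes of Flammer and H\"uper~\cite{FH} and of Vipond~\cite{Vip}, which use squares, we compute the $k$-th landscape at all centers in $O(N^\omega)$ time, provided the input is spread evenly over the grid (Theorem~\ref{thm:squares}).

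The closest earlier work is~\cite{DS}, along with~\cite{FH} and the boundary theorem of Dey, Kim and M\'emoli~\cite{DKM} on which both build. Other papers compute a generalized rank over more general posets~\cite{DX,BDL,DL}, or express it by ranks of block matrices assembled for the given interval~\cite{AGL}. They treat one interval at a time. For ordinary filtrations, work is shared between related barcodes by vineyards~\cite{CEM,LW} and by shared matrix reduction~\cite{SMR}. The usual rank invariant of a one-critical bi-filtration can be computed in $O(N^4)$ time~\cite{BLO}, and Theorem~\ref{thm:family} extends this bound to zigzags and to shapes other than rectangles. We know of no earlier algorithm for \zzgril{} or \gril{} with the bounds above. The standard techniques that we borrow are credited where they are used.

\section{Overview}
\label{sec:overview}

We work on the grid $\{1,\dots,T\}\times\{1,\dots,L\}$, with $L\ge2$. The second factor has its usual order. The order on the first is generated by one arrow between $x$ and $x+1$ for each $x$, pointing either way. The grid carries the product order. Alternating arrows give a piece of the quasi zigzag poset $\zz\times\z$, and forward arrows give a piece of $\z^2$.

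A \emph{bi-filtration} assigns to each grid point $v$ a subcomplex $K_v$ of a finite simplicial complex $K$, with $K_v\subseteq K_{v'}$ for $v\le v'$. We fix a field $\FF$ and a degree $j$, and study the module $M_v=H_j(K_v;\FF)$. Field operations and word operations have unit cost.

\begin{definition}[Runs and size]
The \emph{entry level} $h_\sigma(x)$ of a simplex $\sigma$ is the least $y$ with $\sigma\in K_{(x,y)}$, or $L+1$ if there is none. A \emph{run} of $\sigma$ is a maximal range $[l,r]$ of times on which $h_\sigma$ is constant. The input is the list of runs with their levels. Its \emph{size} $N$ is $T+L$ plus the number of runs.
\end{definition}

The zigzag filtration along the boundary of any interval has length $O(N)$, which is the property used in the analysis of~\cite{DS}. That paper takes $N$ to be the length of the top row. Apart from the term $T+L$, the two sizes agree up to a constant if every simplex keeps its entry level while it is present. In general lower rows can be longer than the top row, and our $N$ can exceed the length of every row. Corollary~\ref{cor:rows} gives a bound in terms of row lengths alone.

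\begin{definition}[Interval and staircases]
An \emph{interval} is a subset of the grid of the form
\[
I=\{(x,y): a\le x\le b,\ \lo(x)\le y\le\hi(x)\},
\]
where $\lo\le\hi$ are non-increasing and $\lo(x)\le\hi(x+1)$ for $a\le x<b$. A \emph{staircase} is a lattice path whose steps go right or down. The \emph{lower staircase} $\Lambda$ and the \emph{upper staircase} $U$ of $I$ both run from $(a,\hi(a))$ to $(b,\lo(b))$. They pass from column $x$ to column $x+1$ at heights $\lo(x)$ and $\hi(x+1)$ respectively.
\end{definition}

These are the subsets that are intervals for the order of $\z^2$, the class for which~\cite{DS} defines its boundary zigzag. We always give them the order of our grid.

A \emph{section} over $I$ is an element of $\lim M|_I$, that is, a family of classes $m_v\in M_v$ compatible with the maps of $M$. A \emph{cosection} is a compatible family of functionals $\xi_v\in M_v^*$, that is, an element of the dual of $\operatorname{colim}M|_I$. Sections and cosections \emph{along a staircase} are required to be compatible at consecutive points only.

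\begin{definition}[Generalized rank~\cite{KM}]
The generalized rank $\rk^M(I)$ is the rank of the canonical map $\lim M|_I\to\operatorname{colim}M|_I$. Equivalently, it is the rank of the pairing $(\xi,m)\mapsto\xi_v(m_v)$ between cosections and sections, for any $v\in I$.
\end{definition}

Restriction preserves this pairing, so the rank cannot increase when $I$ grows. We take $M$ to be zero outside the grid. A region that leaves the grid then has rank zero.

\begin{definition}[Worm and \zzgril{}~\cite{DS}]
Let $S_{\vp,\delta}=\{v\in\z^2:\|v-\vp\|_\infty\le\delta\}$. The \emph{worm} with center $\vp$ and integer width $\delta\ge0$ is
$S_{\vp+(-\delta,\delta),\delta}\cup S_{\vp,\delta}\cup S_{\vp+(\delta,-\delta),\delta}$.
For $k\ge1$, the \zzgril{} value $\lambda^M(\vp,k)$ is the largest width for which this worm has generalized rank at least $k$. We set it to $-1$ if there is no such width.
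\end{definition}

Our approach starts by describing $M$ with $O(N)$ rectangles, each carrying a boundary or a linear constraint. The sections along a staircase are the solutions of a linear system, whose coefficients depend on the order in which the staircase meets the rectangles. However, two rectangles interact only if they are disjoint, and all staircases that meet two disjoint rectangles meet them in the same order. So one system serves every staircase.

\section{One Matrix for All Intervals}
\label{sec:matrix}

In this section, we construct the matrix and prove the rank formula. Let $V=C_j(K;\FF)$, with the $j$-simplices as a basis, and let $d=\dim V$. Write $B_v\subseteq Z_v\subseteq V$ for the boundaries and the cycles of $K_v$.

\begin{definition}[Tiles]
A \emph{generator tile} $\gamma$ is a rectangle of grid points labeled by a vector $g_\gamma\in V$. A \emph{constraint tile} $\varphi$ is a rectangle labeled by a functional $f_\varphi\in V^*$. We use the following tiles, discarding empty ones.
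\begin{enumerate}
\item A run $[l,r]$ of a $(j+1)$-simplex $\tau$ at level $h$ gives the generator tile $[l,r]\times[h,L]$, labeled $\partial\tau$.
\item A run $[l,r]$ of a $j$-simplex $\sigma$ at level $h$ gives the constraint tile $[l,r]\times[1,h-1]$. Its label sends $z$ to the coefficient of $\sigma$ in $z$.
\item A $(j-1)$-simplex $\eta$ gives a constraint tile covering the grid. Its label sends $z$ to the coefficient of $\eta$ in $\partial z$.
\end{enumerate}
\end{definition}

There are at most $N$ tiles, and at every grid point
\begin{equation}\label{eq:tiles}
B_v=\spn\{g_\gamma: v\in\gamma\},\qquad Z_v=\bigcap_{\varphi\ni v}\ker f_\varphi .
\end{equation}
Since $B_v\subseteq Z_v$, we have
\begin{equation}\label{eq:overlap}
f_\varphi(g_\gamma)=0\quad\text{whenever }\varphi\cap\gamma\ne\emptyset .
\end{equation}

For two tiles, write $\rho\prec\rho'$ if every column of $\rho$ is strictly left of every column of $\rho'$, or every row of $\rho$ is strictly above every row of $\rho'$. This relation need not be an order. Let $F$ be the matrix with rows $f_\varphi$, and $G$ the matrix with columns $g_\gamma$. Define matrices $P$ and $Q$ by
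\[
P_{\varphi\gamma}=\begin{cases}f_\varphi(g_\gamma)&\text{if }\gamma\prec\varphi,\\0&\text{otherwise,}\end{cases}
\qquad
Q_{\varphi\gamma}=\begin{cases}f_\varphi(g_\gamma)&\text{if }\varphi\prec\gamma,\\0&\text{otherwise.}\end{cases}
\]
Each $f_\varphi(g_\gamma)$ is zero or an incidence number of two simplices. Thus all four matrices have entries in $\{0,\pm1\}$ and can be written down in $O(N^2)$ time. A staircase used as a subscript means that we delete the rows and columns of the tiles that it does not meet.

We first recall why staircases suffice. This is the restriction argument of~\cite{DKM,DS}, and we include it for completeness.

\begin{proposition}\label{prop:fence}
Restriction identifies the sections over an interval $I$ with the sections along its lower staircase $\Lambda$, and the cosections over $I$ with the cosections along its upper staircase $U$.
\end{proposition}
\begin{proof}
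Any two points $(x,y),(x',y')\in I$ with $x\le x'$ are joined in $I$ by a lattice path that is monotone in both coordinates. If $y\le y'$, the rectangle they span lies in $I$. Otherwise, step right whenever this stays in $I$ and does not pass column $x'$, and step down in all other cases. Hence the order on $I$ is generated by its unit edges.

A section along $\Lambda$ amounts to a class at the lowest point of each column, such that columns $x$ and $x+1$ are compatible across the lowest edge of $I$ between them. Its only possible extension to $I$ pushes these classes upward. The extension is compatible across the higher horizontal edges because the squares of $M$ commute. For cosections, use the highest points and the highest edges, and pull the functionals downward.
\end{proof}

A staircase $v_0,\dots,v_t$ is monotone in both coordinates. So, if it meets a tile $\rho$, the indices $i$ with $v_i\in\rho$ form a range $[\first(\rho),\last(\rho)]$.

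\begin{proposition}\label{prop:order}
If a staircase meets two disjoint tiles $\rho$ and $\rho'$, then $\last(\rho)<\first(\rho')$ if and only if $\rho\prec\rho'$.
\end{proposition}
\begin{proof}
A staircase never moves left or up, so $\rho\prec\rho'$ implies $\last(\rho)<\first(\rho')$. Disjoint rectangles have disjoint projections on one of the axes. Hence, if $\rho\prec\rho'$ fails, then $\rho'\prec\rho$ holds, and $\last(\rho')<\first(\rho)$.
\end{proof}

\begin{proposition}\label{prop:kernel}
Let $\Gamma=(v_0,\dots,v_t)$ be any staircase.
\begin{enumerate}
\item A vector $z\in V$ represents the value at $v_0$ of a section along $\Gamma$ if and only if $F_\Gamma z+P_\Gamma\alpha=0$ for some column vector $\alpha$.
\item A functional $z'\in V^*$ vanishes on $B_{v_0}$ and induces the value at $v_0$ of a cosection along $\Gamma$ if and only if $z'G_\Gamma+\alpha'Q_\Gamma=0$ for some row vector $\alpha'$.
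\end{enumerate}
\end{proposition}
\begin{proof}
All tiles in this proof meet $\Gamma$. Write $B_i,Z_i$ for $B_{v_i},Z_{v_i}$. Given $z$ and $\alpha$, put
\[
z_i=z+\sum_{\last(\gamma)<i}\alpha_\gamma g_\gamma .
\]
Then $z_0=z$. As $\alpha$ varies, the increments $z_{i+1}-z_i$ range independently over the spaces $D_i=\spn\{g_\gamma:\last(\gamma)=i\}$. By~\eqref{eq:tiles},
\begin{equation}\label{eq:step}
D_i\subseteq B_i\subseteq D_i+B_{i+1}\qquad(0\le i<t).
\end{equation}

Entry $\varphi$ of $F_\Gamma z+P_\Gamma\alpha$ equals $f_\varphi(z_{\first(\varphi)})$. Indeed, a tile $\gamma$ that intersects $\varphi$ contributes to neither expression, by~\eqref{eq:overlap}. A tile disjoint from $\varphi$ contributes equally to both, by Proposition~\ref{prop:order}.

Suppose that all these entries vanish. Then $z_0\in Z_0$. If $z_i\in Z_i$, then $z_{i+1}\in Z_i$ as well, since $D_i\subseteq B_i\subseteq Z_i$. A constraint tile containing $v_{i+1}$ either contains $v_i$ or has $\first(\varphi)=i+1$. In both cases its label vanishes on $z_{i+1}$, so $z_{i+1}\in Z_{i+1}$. Moreover, $z_{i+1}-z_i\in B_i$ is a boundary in the larger of the complexes $K_{v_i}$ and $K_{v_{i+1}}$. Thus the classes $[z_i]$ form a section.

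Conversely, let cycles $c_0=z,c_1,\dots,c_t$ represent a section. Suppose that the increments have been chosen so that $z_i-c_i\in B_i$. Compatibility gives $c_{i+1}-z_i\in B_i+B_{i+1}$. By~\eqref{eq:step}, we can choose the next increment in $D_i$ so that $z_{i+1}-c_{i+1}\in B_{i+1}$. In the end every $z_i$ lies in $Z_i$, so every $f_\varphi(z_{\first(\varphi)})$ vanishes. This proves the first claim.

The argument used only~\eqref{eq:tiles}, the inclusions $B_v\subseteq Z_v$, and the fact that the maps between consecutive spaces $Z_v/B_v$ are induced by inclusions of pairs, in either direction. The dual spaces $M_v^*=B_v^\perp/Z_v^\perp$ have the same properties with the two kinds of tiles exchanged. Indeed, $Z_v^\perp$ is spanned by the $f_\varphi$ with $v\in\varphi$, and $B_v^\perp$ is cut out by the $g_\gamma$ with $v\in\gamma$. The first claim applied to them is the second claim.
\end{proof}

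We can now state the main result. Define
\[
W=\begin{pmatrix}\mathrm{Id}_d&0&G\\0&0&Q\\F&P&0\end{pmatrix}.
\]
This matrix has at most $3N$ rows and $3N$ columns, and it does not refer to any interval.

\begin{theorem}\label{thm:one}
For every interval $I$, with lower staircase $\Lambda$ and upper staircase $U$,
\[
\rk^M(I)=\rank\begin{pmatrix}\mathrm{Id}_d&0&G_U\\0&0&Q_U\\F_\Lambda&P_\Lambda&0\end{pmatrix}
-\rank\begin{pmatrix}F_\Lambda&P_\Lambda\end{pmatrix}
-\rank\begin{pmatrix}G_U\\Q_U\end{pmatrix}.
\]
All three matrices are submatrices of $W$.
\end{theorem}
\begin{proof}
Write the first matrix as $\left(\begin{smallmatrix}C&A'\\A&0\end{smallmatrix}\right)$, where $A$ and $A'$ are the second and third matrices. The block $C$ represents the bilinear form $((z',\alpha'),(z,\alpha))\mapsto z'(z)$. Both staircases start at the same point $v_0$. By Propositions~\ref{prop:fence} and~\ref{prop:kernel}, the kernel of $A$ maps onto the values at $v_0$ of the sections over $I$. Likewise, the left kernel of $A'$ maps onto the values at $v_0$ of the cosections over $I$. So $\rk^M(I)$ is the rank of the restriction $C_{00}$ of $C$ to these two kernels.

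The rest is a standard block rank identity~\cite{MS}. In bases that extend bases of the two kernels, the first matrix becomes
\[
\begin{pmatrix}C_{00}&C_{01}&0\\C_{10}&C_{11}&A_1'\\0&A_1&0\end{pmatrix},
\]
where $A_1$ has independent columns and $A_1'$ has independent rows. Row operations with $A_1$ clear $C_{01}$ and $C_{11}$. Column operations with $A_1'$ clear $C_{10}$. The rank is therefore $\rank C_{00}+\rank A+\rank A'$.
\end{proof}

Using one unknown for each lifetime of a simplex is close in spirit to the simplex copies of Dey and Hou~\cite{DH} and to the wires of Dey, Hou and Morozov~\cite{DHM}. Both of those concern a single zigzag. The point of Theorem~\ref{thm:one} is that the coefficients do not depend on the zigzag.

\section{Algorithm}
\label{sec:alg}

We now use Theorem~\ref{thm:one} to answer many rank queries together. The queries come from a family with a bounded number of parameters.

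\begin{definition}[Linear family]
Intervals $I_w$, indexed by $w\in\Omega\subseteq\{0,\dots,N\}^e$, form a \emph{linear family} with $e$ parameters if there are fixed integer linear forms $u_1,\dots,u_q$ with the following property. For each tile and each of the two staircases of $I_w$, whether they meet is a Boolean function of $O(1)$ \emph{comparisons} $u_i(w)\ge\theta$. The function and the integer \emph{thresholds} $\theta$ are computable from the tile in constant time.
\end{definition}

Implied constants may depend on $e$, on the forms and on the number of comparisons per tile. Four comparisons decide whether a rectangle meets an axis-parallel segment. Hence the worms inside the grid form a linear family, with parameters $(x,y,\delta)$ and forms $x+i\delta$, $y+i\delta$ for $|i|\le2$. So do the squares. The intervals with $c$ minima and $c'$ maxima in $\z^2$ form a linear family with $2(c+c')$ parameters.

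\subsection{Building the Cell Tree}

We eliminate the rows and columns on which a group of queries agree, and recurse on the rest. This is an algebraic form of Eppstein's offline reduction technique~\cite{Epp}; recursive elimination also underlies the matching algorithms of Harvey~\cite{Har}. Recall that a maximal nonsingular submatrix of a matrix of order $n$, together with its inverse, can be computed in $O(n^\omega)$ time~\cite{IMH}.

Suppose that each row and each column of a matrix $X$ is marked \emph{fixed} or \emph{optional}. For a set $J$ of optional rows and columns, let $X[J]$ be the submatrix on the fixed ones and those in $J$.

\begin{proposition}\label{prop:compress}
Let $X$ have at most $n$ rows and $n$ columns, of which $m$ in total are optional. In $O(n^\omega)$ time one can find an integer $\kappa$ and a matrix $Y$ such that
\[
\rank X[J]=\kappa+\rank Y[J]\quad\text{for all }J,
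\]
where $Y$ has the same optional indices as $X$ and at most $m$ fixed rows and columns in total.
\end{proposition}
\begin{proof}
Choose a maximal nonsingular submatrix of $X[\emptyset]$, let $\kappa$ be its order, and take its Schur complement in $X$. This commutes with deleting optional rows and columns, so it lowers every $\rank X[J]$ by $\kappa$. By maximality, the block of the complement on the remaining fixed rows and columns is zero. The fixed rows are thus supported on the optional columns. Keeping only a basis among them changes none of the ranks, and leaves at most as many fixed rows as there are optional columns. Do the same for the fixed columns.
\end{proof}

Fix a linear family. For each form $u_i$, sort the $O(N)$ comparisons that involve it by threshold, breaking ties arbitrarily. Let $\nu_i(w)$ be the number of them that hold at $w$. The $t$-th comparison holds exactly when $t\le\nu_i(w)$. Since $u_i$ takes $O(N)$ values, we can look up $\nu_i(w)$ in a table. Let $n=\Theta(N)$ be a power of two larger than the length of every list.

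For $r=1,2,4,\dots,n$, divide $\{0,\dots,n-1\}^q$ into cubes of side $n/r$, called \emph{$r$-cells}. They form a tree of degree $2^q$. We say that $w$ lies in a cell if $(\nu_1(w),\dots,\nu_q(w))$ does. A tile is \emph{settled} in a cell if each of its comparisons is constant on that cube. In an $r$-cell, fewer than $n/r$ comparisons of each list are non-constant. So $O(N/r)$ tiles are unsettled, and in a leaf none is.

We treat the three ranks in Theorem~\ref{thm:one} separately. Let $X_w$ be one of the three matrices for $I_w$. A cell stores an integer $\kappa$ and a matrix $Y$ whose optional rows and columns are those of its unsettled tiles. We maintain
\begin{equation}\label{eq:invariant}
\rank X_w=\kappa+\rank Y[J_w]\qquad\text{for every $w$ in the cell,}
\end{equation}
where $J_w$ is the set of optional rows and columns that $I_w$ selects.

To \emph{build} a cell, copy the data of its parent. For the root, start instead from $\kappa=0$ and the corresponding full block of $W$, in which the indices given by tiles are optional and those given by the basis of $V$ are fixed. Each row or column of a newly settled tile is selected throughout the cell or nowhere in it. Mark it fixed or delete it accordingly. Then apply Proposition~\ref{prop:compress} and add the resulting integer to $\kappa$.

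\medskip\noindent\textbf{Correctness.} Each of these steps preserves~\eqref{eq:invariant}. An $r$-cell stores a matrix of order $O(N/r)$, and so does its parent. Hence it is built in $O((N/r)^\omega)$ time. At a leaf the matrix is empty, and $\kappa=\rank X_w$.

\subsection{Computing Generalized Ranks}

To answer a query $w$, walk from the root to the leaf containing $w$, building the cells that do not exist yet. Return the signed sum of the three integers stored at the leaf. Queries may depend on earlier answers.

\begin{proposition}\label{prop:cost}
Suppose that the queries visit $m_r$ distinct $r$-cells. Apart from walking in the tree, the total time is
\[
O\Big(N^\omega\sum_{r=1,2,4,\dots,n}m_r\,r^{-\omega}\Big).
\]
Walking takes $O(\log N)$ time per query, and $O(N)$ time for all queries on one line, taken in order. Moreover $m_r=O(r^e)$, and the queries on one line visit $O(r)$ of the $r$-cells.
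\end{proposition}
\begin{proof}
Each visited cell is built once, and the term $r=1$ covers the preparation of $W$ and of the lists. The tree has depth $O(\log N)$.

The $r$-cell of $w$ is determined by the comparisons whose positions in the lists are multiples of $n/r$. These define at most $qr$ halfspaces of $\mathbb{R}^e$, which have $O(r^e)$ membership patterns.

Along a line every $\nu_i$ is monotone, so the $r$-cell changes at most $qr$ times. For such queries, climb from the previous leaf only until the cell contains the new query, and descend from there. A line has at most $N+1$ queries, so this takes $O(N+\sum_r r)=O(N)$ steps.
\end{proof}

\subsection{Time Complexity Analysis}

All sums over $r$ below run over powers of two.

\begin{theorem}\label{thm:family}
Consider a linear family with $e$ parameters.
\begin{enumerate}
\item If $e\le2$, the generalized ranks of all its members can be computed in $O(N^\omega)$ time.
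\item If $e\ge3$, any $s$ queries can be answered online in $O(s^{1-\omega/e}N^\omega+s\log N)$ time. The ranks of all members can be computed in $O(N^e)$ time.
\end{enumerate}
\end{theorem}
\begin{proof}
To query all members, cover $\Omega$ by $O(N^{e-1})$ lines. Walking then takes $O(N^e)$ time. The sum $\sum_{r\le n}r^{e-\omega}$ is $O(1)$ for $e\le2$ and $O(N^{e-\omega})$ for $e\ge3$. For $s$ queries and $e\ge3$, we have $m_r=O(\min(r^e,s))$, and
\[
\sum_{r\le s^{1/e}}r^{e-\omega}+\sum_{r>s^{1/e}}s\,r^{-\omega}=O(s^{1-\omega/e}).
\]
Proposition~\ref{prop:cost} now gives all three bounds.
\end{proof}

\begin{theorem}\label{thm:zzgril}
For a bi-filtration of size $N$ with $L$ scales, over any field, one can compute deterministically:
\begin{enumerate}
\item any $s\le N^2$ values $\lambda^M(\vp,k)$ in $O((s\log L)^{1-\omega/3}N^\omega)$ time;
\item the ranks of all worms of a given width in $O(N^\omega)$ time;
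\item the values $\lambda^M(\vp,k)$ for all $\vp$ in a given row and all $k$ in $O(N^\omega)$ time;
\item the entire function $\lambda^M$ in $O(L^{3-\omega}N^\omega)\subseteq O(N^3)$ time.
\end{enumerate}
\end{theorem}
\begin{proof}
A worm inside the grid has width less than $L$, and only $k\le N$ matters.

For (1), binary search on the width makes $O(s\log L)$ queries. Apply Theorem~\ref{thm:family} with $e=3$. The cost of walking is absorbed because $s\le N^2$.

For (2) and (3), the worms involved form linear families with parameters $(x,y)$ and $(x,\delta)$ respectively. The ranks at one center are non-increasing in $\delta$, so a scan turns them into the values for all $k$ in $O(N)$ time.

For (4), query all worms along the at most $L^2$ lines on which $y$ and $\delta$ are constant. By Proposition~\ref{prop:cost}, $m_r=O(\min(r^3,L^2r))$, and
\[
\sum_{r\le L}r^{3-\omega}+\sum_{r>L}L^2r^{1-\omega}=O(L^{3-\omega}).
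\]
Walking takes $O(L^2N)$ time, and writing the values takes $O(TLN)$ time. Both are $O(LN^2)$, and $LN^2\le L^{3-\omega}N^\omega$ because $L\le N$.
\end{proof}

The table of $\lambda^M$ can have $\Theta(N^3)$ positive entries. For example, take $j=0$ and $T$ isolated vertices present throughout a $T\times T$ grid. So the bound $O(N^3)$ is optimal for writing this table. Fast matrix multiplication is not essential to the gain. With Gaussian elimination the last sum is $O(\log L)$, and the entire invariant takes $O(N^3\log L)$ time. With the same arithmetic, the bound of~\cite{DS} for a single value is $O(N^3\log T)$.

The next bound is useful when $N$ is much larger than the length of any row.

\begin{corollary}\label{cor:rows}
Suppose that each row is given as a zigzag filtration that starts from the empty complex and has at most $N_0$ insertions and deletions, where $N_0\ge T$. Then the ranks of all horizontal translates of a worm can be computed in $O(N_0^\omega)$ time, and the ranks of all worms in $O(L^2N_0^\omega)$ time.
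\end{corollary}
\begin{proof}
Fix $y$ and $\delta$, and keep only the rows $y+i\delta$ with $|i|\le2$. They contain the lowest and highest points of each column of the worm, and the lowest and highest edges between its columns. By the proof of Proposition~\ref{prop:fence}, the generalized rank is unchanged. In the restricted bi-filtration, every change of an entry level is an insertion or a deletion in one of at most five rows. After dropping the simplices that never appear, its size is $O(N_0)$. Apply Theorem~\ref{thm:family} with $e=1$.
\end{proof}

Finally, we consider landscapes defined by other shapes $I_{\vp,\delta}$ in place of worms, with $\vp\in\z^2$ and $\delta\ge0$. We assume that the shapes inside the grid form a linear family with parameters $(x,y,\delta)$, and that
\begin{equation}\label{eq:thick}
\vp\in I_{\vp,0},\qquad I_{\vp',\delta}\subseteq I_{\vp,\delta+1}\quad\text{whenever }\|\vp-\vp'\|_\infty\le1 .
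\end{equation}
The squares $S_{\vp,\delta}$ qualify. They give the landscapes of~\cite{FH} on $\zz\times\z$, and the grid version of those of~\cite{Vip} on $\z^2$.

Discard the comparisons that are constant on the family. The \emph{load} is the largest number of remaining comparisons that have the same form and the same threshold. For squares, a side of a tile on the border of the grid gives only constant comparisons. So their load is $O(1)$ if boundedly many entry levels change at each time step and each level $1,\dots,L$ is taken by boundedly many runs.

\begin{theorem}\label{thm:squares}
Let $D=\max(T,L)$. Suppose that the shapes satisfy~\eqref{eq:thick} and have load $O(N/D)$. Then, for any $t$ values of $k$, the landscapes at all $TL$ centers can be computed in $O(t^{3-\omega}N^\omega+t\,TL\log N)$ time. For one value of $k$ this is $O(N^\omega)$.
\end{theorem}
\begin{proof}
Fix $k$, and write $\lambda(\vp)$ for the landscape. By~\eqref{eq:thick} and monotonicity of the rank, the values at neighboring centers differ by at most one. At a corner of the grid the shape of width one leaves the grid, so one query determines $\lambda$ there. From this corner, traverse the grid row by row in alternating directions. At each new center, the value is determined by the ranks at widths $\lambda_0$ and $\lambda_0+1$, where $\lambda_0$ is the previous value. Thus we make $O(TL)$ queries $(\vp,\delta)$, all with $|\delta-\lambda(\vp)|\le2$.

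These queries visit $O(r^2)$ of the $r$-cells. For $r>D$ this follows from their number. For $r\le D$, cover the centers by at most $r^2$ blocks of side $\lceil D/r\rceil$. The queries over one block form a set of diameter $O(D/r)$. On this set each $u_i$ varies by $O(D/r)$, so by the assumption on the load each $\nu_i$ varies by $O(N/r)$. Hence the set meets $O(1)$ of the $r$-cells.

Using one tree for all $t$ values of $k$, we get $m_r=O(\min(r^3,tr^2))$. Proposition~\ref{prop:cost} finishes the proof, since
\[
\sum_{r\le t}r^{3-\omega}+\sum_{r>t}t\,r^{2-\omega}=O(t^{3-\omega}).\qedhere
\]
\end{proof}

Worms made of three squares do not satisfy~\eqref{eq:thick}, although a remark in~\cite[Section~3.1]{DS} would imply that they do. For $\delta\ge2$, the point $\vp+(1,2\delta)$ lies in the worm with center $\vp+(1,0)$ and width $\delta$, but not in the worm with center $\vp$ and width $\delta+1$. Theorem~\ref{thm:zzgril} needs neither~\eqref{eq:thick} nor a bound on the load.

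\section{Conclusion}

We showed that one matrix of linear order holds the generalized ranks of a quasi zigzag bi-filtration over all intervals. As a result, the leading term in the cost of \zzgril{} grows sublinearly with the number of values requested, and the whole invariant takes cubic time. These are worst-case bounds, and we have not implemented the algorithm. For a single $k$ and all centers, Theorem~\ref{thm:zzgril} gives $O(N^{2+\omega/3}\log N)$ time. We do not know whether $O(N^\omega)$ is possible for worms, or for squares without the assumption on the load.

\end{document}
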